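# A short proof of strong convergence for a self-adaptive inertial subgradient extragradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jolaoso and Aphane proposed a viscosity-type inertial subgradient extragradient method in real Hilbert spaces. It seeks a solution of a pseudomonotone, Lipschitz-like equilibrium problem that is also a fixed point of countably many multivalued demicontractive mappings. We give a short, self-contained proof of their strong convergence theorem. The proof rests on one inequality for the unsquared distance to the limit, and needs no preliminary boundedness argument, no lemma on real sequences and no division into cases. We correct a sign condition in the stepsize rule, take the bifunction to be defined on the whole space, and read the continuity assumption in the weak sense that the original argument requires. Weak upper semicontinuity in the first variable suffices, and so does norm continuity if the space is finite dimensional or the bifunction is monotone. An example shows that with norm continuity alone the theorem is false in general.

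**MSC:** 65K15; 47J25; 47H10; 90C33

**Keywords:** Equilibrium problem; Subgradient extragradient method; Viscosity approximation; Demicontractive mapping; Strong convergence

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f$ be a real bifunction with $f(x,x)=0$ on $C$. The equilibrium problem of Muu and Oettli [10] and Blum and Oettli [3] asks for $x^*\in C$ with

$$f(x^*,y)\ge 0,\qquad \forall y\in C. \tag{1.1}$$

Its solution set is written $EP(f)$. Variational inequalities, convex programs and Nash games can all be put in this form.

For pseudomonotone $f$, Quoc et al. [11] solved (1.1) by an extragradient method with two proximal steps over $C$. Hieu [6], following Censor et al. [4], moved the second step to a half-space and obtained strong convergence from a Halpern step. Yang and Liu [16] added a fixed point constraint and a stepsize rule that does not use the Lipschitz-like constants of $f$. Jolaoso and Aphane [7] then combined this rule with inertia, Moudafi's viscosity step [9] and a countable family of multivalued demicontractive mappings. Their main result, [7, Theorem 3.7], asserts strong convergence to a common solution $\bar x$.

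The proof in [7] follows the usual three stages. The iterates are first shown to be bounded. Next, a recursion is derived for $\|x_n-\bar x\|^2$. Finally, the recursion is analysed in two cases, by a lemma of Xu's type [15] and by Maingé's subsequence lemma [8]. One can shorten the last stage by quoting the lemmas of Saejung and Yotkaew [12] or He and Yang [5], or by adapting a general theorem such as that of Aoyama and Kohsaka [1], but the work then lies in the quoted result.

The most economical self-contained argument known to us is that of Sulaver [13, Lemmas 2.1 and 2.2], given for a related iteration. It avoids the two cases by dividing the descent term by the viscosity weight. It still passes through boundedness, a squared recursion and a scalar lemma.

Here the three stages are replaced by a single inequality, (3.7), for $\|x_n-\bar x\|$ itself. We examine it only at indices where this distance is large and fails to decrease by a fixed multiple of the viscosity weight. At those indices the inequality gives boundedness, vanishing residuals and a contradiction.

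We keep the mappings and parameter ranges of [7]. The printed statement needs some corrections, listed in Remark 3.2, and one of them is substantial. In [7], $f(\cdot,y)$ is assumed "continuous", and this assumption is applied to a weakly convergent sequence. We prove the theorem under a closedness condition (A2′), which follows from continuity in the weak topology. We also show that the theorem is false in infinite dimensions if only norm continuity is meant.

Section 2 fixes the definitions and assumptions, and Sect. 3 contains the algorithm and the proof. The counterexample, on which the proof does not depend, is in Sect. 4. Strong and weak convergence are written $\to$ and $\rightharpoonup$.

## 2 Preliminaries

Let $f:H\times H\to\mathbb R$. The assumptions of [7] are the following, with (A3) and (A4) stated on $H$ (see Remark 3.2).

- **(A1)** For $x,y\in C$, we have $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$ (pseudomonotonicity).
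- **(A2)** $f(\cdot,y)$ is continuous on $C$ for each $y\in C$.
- **(A3)** $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable for each $x\in H$.
- **(A4)** There are $c_1,c_2>0$ such that, for all $x,y,z\in H$,
$$f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2.$$

In place of (A2) we use the following condition.

- **(A2′)** If $y_k\in C$, $y_k\rightharpoonup z$ and $\liminf_k f(y_k,v)\ge0$ for every $v\in C$, then $z\in EP(f)$.

**Remark 2.1** Condition (A2′) clearly holds if each $f(\cdot,v)$, $v\in C$, is sequentially weakly upper semicontinuous on $C$. So it follows from (A2) for the weak topology, and from (A2) for the norm topology when $\dim H<\infty$.

Given (A1) and (A3), norm continuity also suffices when $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$ on $C$. This is Minty's classical argument. For $y_k$ and $z$ as in (A2′), we have $f(v,z)\le\liminf_k f(v,y_k)\le0$ for all $v\in C$. With $v_t=z+t(v-z)$ and $0<t<1$, convexity gives $0=f(v_t,v_t)\le t f(v_t,v)$. Divide by $t$ and let $t\downarrow0$.

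We use two elementary facts about a nonempty closed convex set $K$. First, the metric projection $P_K$ is nonexpansive, and

$$p=P_Kx\iff p\in K\ \text{ and }\ \langle x-p,v-p\rangle\le0\quad\forall v\in K. \tag{2.1}$$

Second, if $\psi$ is convex and $y$ minimizes $\psi+\frac12\|\cdot-w\|^2$ over $K$, then

$$\psi(v)-\psi(y)\ge\langle w-y,v-y\rangle,\qquad\forall v\in K. \tag{2.2}$$

To see this, compare $y$ with $y+t(v-y)$ and let $t\downarrow0$.

Let $CB(H)$ be the family of nonempty closed bounded subsets of $H$, with Hausdorff metric $\mathcal H$.

**Definition 2.2** Let $S:H\to CB(H)$ have a nonempty fixed point set $F(S)=\{x:x\in Sx\}$. We say that

1. $S$ is *$\kappa$-demicontractive*, where $0\le\kappa<1$, if $\mathcal H(Sx,Sv)^2\le\|x-v\|^2+\kappa\, d(x,Sx)^2$ for all $x\in H$ and $v\in F(S)$;
2. $S$ satisfies the *endpoint condition* if $Sv=\{v\}$ for all $v\in F(S)$;
3. $I-S$ is *demiclosed at zero* if $x_k\rightharpoonup z$, $y_k\in Sx_k$ and $x_k-y_k\to0$ imply $z\in F(S)$.

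Under the first two properties, any $y\in Sx$ and $v\in F(S)$ satisfy $\|y-v\|^2\le\|x-v\|^2+\kappa\|y-x\|^2$. Equivalently,

$$2\langle y-x,x-v\rangle\le(\kappa-1)\|y-x\|^2. \tag{2.3}$$

## 3 Main results

Throughout this section $f$ satisfies (A1), (A2′), (A3) and (A4). For $i\ge1$, the mapping $S_i:H\to CB(H)$ is $\kappa_i$-demicontractive and satisfies the endpoint condition, and $I-S_i$ is demiclosed at zero. The mapping $\phi:H\to H$ is a contraction with coefficient $\tau\in(0,1)$, and

$$Sol:=EP(f)\cap\bigcap_{i\ge1}F(S_i)\neq\emptyset .$$

The parameters satisfy:

- **(C1)** $\lambda_1>0$, $\mu\in(0,1)$ and $\alpha\ge3$;
- **(C2)** $\delta_n\in(0,1)$, $\delta_n\to0$ and $\sum_n\delta_n=\infty$;
- **(C3)** $\epsilon_n\ge0$ and $\epsilon_n/\delta_n\to0$;
- **(C4)** $\beta_{n,i}\in(0,1)$ for $0\le i\le n$, and $\sum_{i=0}^n\beta_{n,i}=1$;
- **(C5)** $\liminf_n(\beta_{n,0}-\kappa)\beta_{n,i}>0$ for each $i\ge1$, where $\kappa=\sup_i\kappa_i$.

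**Algorithm 3.1** ([7]) Take $x_0,x_1\in C$, and for $n=1,2,\dots$ perform the following steps.

*Step 1.* Choose $0\le\alpha_n\le\frac{n-1}{n+\alpha-1}$ with $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$, and put

$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=\operatorname*{argmin}_{y\in C}\Big\{\lambda_nf(w_n,y)+\tfrac12\|y-w_n\|^2\Big\}.$$

If $y_n=w_n$, put $z_n=w_n$ and skip Step 2.

*Step 2.* Choose a subgradient $\eta_n$ of $f(w_n,\cdot)$ at $y_n$ such that $w_n-\lambda_n\eta_n-y_n$ is normal to $C$ at $y_n$. This means that

$$C\subset T_n:=\{v\in H:\langle w_n-\lambda_n\eta_n-y_n,v-y_n\rangle\le0\}.$$

Put

$$z_n=\operatorname*{argmin}_{y\in T_n}\Big\{\lambda_nf(y_n,y)+\tfrac12\|y-w_n\|^2\Big\}.$$

*Step 3.* Choose $v_{n,i}\in S_iz_n$ for $1\le i\le n$, and put

$$u_n=\beta_{n,0}z_n+\sum_{i=1}^n\beta_{n,i}v_{n,i},\qquad x_{n+1}=\delta_n\phi(x_n)+(1-\delta_n)u_n. \tag{3.1}$$

With $s_n=\|w_n-y_n\|^2+\|z_n-y_n\|^2$ and $E_n=f(w_n,z_n)-f(w_n,y_n)-f(y_n,z_n)$, put

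$$\lambda_{n+1}=\begin{cases}\min\{\lambda_n,\ \mu s_n/(2E_n)\},&\text{if }E_n>0,\\ \lambda_n,&\text{otherwise.}\end{cases} \tag{3.2}$$

**Remark 3.2** This setting differs from the printed text of [7] in the following ways.

1. In [7], $f$ is introduced on $C\times C$, but the algorithm evaluates it at $w_n$ and $z_n$, which may lie outside $C$. We therefore state (A3) and (A4) on $H$. As in [7], they are applied only to the functions $f(w_n,\cdot)$ and $f(y_n,\cdot)$ and to the triples $(w_n,y_n,z_n)$.
2. The test in (3.2) is printed as $E_n\ne0$, which allows negative stepsizes. We use $E_n>0$, as in [16].
3. In the statement of [7, Theorem 3.7], $h$ should be $\phi$, and $P_{Sol}(\bar x)$ should be $P_{Sol}\phi(\bar x)$.
4. Condition (A2′) makes the passage to a weak limit in [7] legitimate. Weak continuity assumptions are customary for pseudomonotone problems (see, e.g., [14]). Example 4.1 shows that norm continuity cannot take its place.

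Let $D$ be the closed convex hull of $Sol$. The one lemma we need describes the passage from $w_n$ to $u_n$.

**Lemma 3.3** *Let $p\in D$ and $\rho_n=\|w_n-p\|-\|u_n-p\|$. Then $\rho_n\ge0$ for all large $n$. If $w_n\rightharpoonup z$ and $\rho_n\to0$ along a subsequence, then $z\in Sol$, and $u_n-w_n\to0$ along that subsequence.*

*Proof* By (A4), $E_n\le cs_n$ with $c=\max\{c_1,c_2\}$. So $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/(2c)\}>0$, and hence $\lambda_n/\lambda_{n+1}\to1$. By (3.2), $2\lambda_{n+1}E_n\le\mu s_n$. From this and (C5), there is $\gamma>0$ such that

$$2\lambda_nE_n\le(1-\gamma)s_n\qquad\text{and}\qquad\beta_{n,0}-\kappa\ge\gamma$$

for all large $n$. We consider only such $n$.

Let $v\in C$. Inequality (2.2) for $z_n$, the subgradient inequality for $\eta_n$ and the inclusion $z_n\in T_n$ give

$$\begin{aligned}
\lambda_n[f(y_n,v)-f(y_n,z_n)]&\ge\langle w_n-z_n,v-z_n\rangle,\\
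\lambda_n[f(w_n,z_n)-f(w_n,y_n)]&\ge\lambda_n\langle\eta_n,z_n-y_n\rangle\ge\langle w_n-y_n,z_n-y_n\rangle .
\end{aligned}$$

The left sides add up to $\lambda_n[f(y_n,v)+E_n]$. The right sides add up to $\frac12(s_n+\|z_n-v\|^2-\|w_n-v\|^2)$. Therefore

$$\|z_n-v\|^2+\gamma s_n\le\|w_n-v\|^2+2\lambda_nf(y_n,v),\qquad\forall v\in C. \tag{3.3}$$

If Step 2 is skipped, (3.3) reads $f(w_n,v)\ge0$, which is (2.2) for $y_n=w_n$.

Put $\sigma_n=\sum_{i=1}^n\beta_{n,i}\|v_{n,i}-z_n\|^2$. Since $u_n-z_n=\sum_{i=1}^n\beta_{n,i}(v_{n,i}-z_n)$, the Cauchy–Schwarz inequality and (2.3) give, for $v\in Sol$,

$$\|u_n-z_n\|^2\le(1-\beta_{n,0})\sigma_n,\qquad 2\langle u_n-z_n,z_n-v\rangle\le(\kappa-1)\sigma_n. \tag{3.4}$$

Adding these gives $\|u_n-v\|^2\le\|z_n-v\|^2-\gamma\sigma_n$. Also $f(y_n,v)\le0$ by (A1), so (3.3) yields

$$\gamma(s_n+\sigma_n)\le\|w_n-v\|^2-\|u_n-v\|^2. \tag{3.5}$$

The right side is a continuous affine function of $v$. Hence (3.5) extends from $Sol$ to $D$. Taking $v=p$, we get $\rho_n\ge0$ and $\gamma(s_n+\sigma_n)\le2\rho_n\|w_n-p\|$.

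Along the given subsequence, then, $s_n\to0$ and $\sigma_n\to0$. Thus $y_n-w_n$, $z_n-w_n$ and, by (3.4), $u_n-w_n$ tend to $0$. For each $i$, (C5) gives $\liminf_n\beta_{n,i}>0$, so $v_{n,i}-z_n\to0$, and demiclosedness gives $z\in F(S_i)$. Finally, for each $v\in C$, (3.3) gives

$$2\lambda_nf(y_n,v)\ge\|z_n-v\|^2-\|w_n-v\|^2\to0 .$$

Since $\inf_n\lambda_n>0$ and $y_n\rightharpoonup z$, condition (A2′) gives $z\in EP(f)$. ∎

**Theorem 3.4** *Assume (A1), (A2′), (A3), (A4), (C1)–(C5) and the above hypotheses on $S_i$, $\phi$ and $Sol$. Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique $\bar x\in Sol$ such that*

$$\langle(I-\phi)\bar x,v-\bar x\rangle\ge0,\qquad\forall v\in Sol. \tag{3.6}$$

*Moreover, $\bar x=P_{Sol}\phi(\bar x)$.*

*Proof* Let $p$ be the fixed point of the contraction $P_D\phi$. Put $q=\phi(p)-p$ and $d_n=\|x_n-p\|$, and let $\rho_n$ be as in Lemma 3.3. By (3.1),

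$$x_{n+1}-p=\delta_n(\phi(x_n)-\phi(p))+(1-\delta_n)(u_n-p)+\delta_nq .$$

Since $\|w_n-x_n\|\le\epsilon_n$, we have $\|u_n-p\|\le d_n+\epsilon_n-\rho_n$. When $d_{n+1}>0$, take the inner product of the last display with the unit vector $e_n=(x_{n+1}-p)/d_{n+1}$. This gives

$$d_{n+1}\le\delta_n\tau d_n+(1-\delta_n)(d_n-\rho_n)+\epsilon_n+\delta_n\langle q,e_n\rangle ,$$

that is,

$$(1-\tau)d_n+\frac{1-\delta_n}{\delta_n}\,\rho_n\ \le\ \frac{d_n-d_{n+1}}{\delta_n}+\frac{\epsilon_n}{\delta_n}+\langle q,e_n\rangle. \tag{3.7}$$

Suppose that $d_n\not\to0$, and choose $r>0$ with $d_m>2r$ for infinitely many $m$. Then the set

$$J=\{n:\ d_{n+1}>2r\ \text{ and }\ d_n-d_{n+1}<(1-\tau)r\delta_n\}$$

is infinite. Otherwise, for all $n$ from some $N$ on, $d_{n+1}>2r$ would imply $d_n\ge d_{n+1}+(1-\tau)r\delta_n>2r$. Descending from any $m>N$ with $d_m>2r$, we would get $d_N\ge(1-\tau)r\sum_{n=N}^{m-1}\delta_n$. By (C2), this is impossible for large $m$.

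Along $J$, the right side of (3.7) is bounded above, and both terms on the left are eventually nonnegative. So along $J$ the sequence $d_n$ is bounded and $\rho_n\to0$. Pass to a subsequence of $J$ on which $w_n$ converges weakly, say to $z$. By Lemma 3.3, $z\in Sol$ and $u_n-w_n\to0$, and therefore

$$x_{n+1}-x_n=\delta_n(\phi(x_n)-x_n)+(1-\delta_n)(u_n-x_n)\to0 .$$

Thus $\liminf d_n\ge2r$ and $x_{n+1}\rightharpoonup z$ on this subsequence. By (2.1), $\langle q,x_{n+1}-p\rangle\to\langle q,z-p\rangle\le0$. Since $d_{n+1}>2r$, it follows that $\limsup\langle q,e_n\rangle\le0$. In the limit, (3.7) gives $2(1-\tau)r\le(1-\tau)r$, a contradiction. Hence $x_n\to p$.

Now $w_n\to p$ and $0\le\rho_n\le\|w_n-p\|\to0$ for large $n$, so Lemma 3.3 gives $p\in Sol$. As $p=P_D\phi(p)$ and $Sol\subset D$, the point $p$ is the nearest point of $Sol$ to $\phi(p)$, and it satisfies (3.6). For any solution $\bar x\in Sol$ of (3.6), that inequality extends to all $v\in D$. By (2.1), $\bar x$ is then a fixed point of $P_D\phi$, so $\bar x=p$. ∎

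**Remark 3.5** The simplifications, and their relation to earlier work, are as follows.

1. The estimates (3.3) and (3.4) are standard; compare [6, 7, 11, 16]. Keeping $f(y_n,v)$ in (3.3) lets one inequality give both the descent property and the identification of weak limits.
2. Dividing the descent term by $\delta_n$ is a known device, used for instance in [13]. Selecting indices at which the error fails to decrease goes back to Maingé [8], and Barros et al. [2, Lemma 3.1] use indices at which it crosses a fixed level. The gain here comes from applying these ideas to the unsquared distance. The last term of (3.7) is then at most $\|q\|$ whatever the size of the iterates, so boundedness is obtained along $J$, the only place where it is needed.
3. The usual proofs must first know that $Sol$ is closed and convex in order to define the limit. Projecting onto $D$ makes this unnecessary.
4. Inertia enters only through $\|w_n-x_n\|\le\epsilon_n$. The bound $\alpha_n\le\frac{n-1}{n+\alpha-1}$ is never used.

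## 4 A counterexample

The following example satisfies all the hypotheses of Theorem 3.4 except (A2′), and $f$ is jointly norm continuous. In it $C=H$ and $E_n\ge0$, so items 1 and 2 of Remark 3.2 play no role. Nevertheless, $\{x_n\}$ does not converge strongly to a solution. The idea is to multiply a skew operator by a positive function that becomes very small along the orbit.

**Example 4.1** Let $C=H=L^2([0,1];\mathbb C)$, regarded as a real Hilbert space with $\langle x,y\rangle=\operatorname{Re}\int_0^1x\bar y\,dt$. Put $h_\omega(t)=e^{\mathrm i\omega t}$ and $(Bx)(t)=-\mathrm it\,x(t)$. The operator $B$ is skew and injective, with $\|B\|\le1$. Multiplication by $h_\omega$ is an isometry, and $|\langle h_0,h_\omega\rangle|\le1/\omega$ for $\omega>0$. Define

$$g(x)=\inf_{\omega\ge0}\Big(e^{-\omega}+\max\big\{0,\tfrac1{20}-\langle x,h_\omega\rangle\big\}\Big),\qquad Ax=\frac{g(x)\,Bx}{\max\{1,\|x\|\}},$$

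and let $f(x,y)=\langle Ax,y-x\rangle$.

The function $g$ is $1$-Lipschitz. Since $\langle x,h_\omega\rangle\to0$ as $\omega\to\infty$, we have $0<g\le\frac1{20}$. Moreover, for $\omega\ge0$,

$$\langle x,h_\omega\rangle\ge\tfrac1{20}\ \Longrightarrow\ g(x)\le e^{-\omega}. \tag{4.1}$$

The value $f(x,y)$ is a positive multiple of $\langle Bx,y\rangle=-\langle By,x\rangle$. So (A1) holds and $EP(f)=\{0\}$. The operator $A$ is $2$-Lipschitz, and

$$f(x,z)-f(x,y)-f(y,z)=\langle Ax-Ay,z-y\rangle .$$

Hence (A2) holds in the norm topology, (A3) holds, and (A4) holds with $c_1=c_2=1$.

Take $S_ix=\{x\}$, $\kappa_i=0$, $\phi\equiv h_0$, $\alpha=3$, $\alpha_n=\epsilon_n=0$, $\mu=\frac12$ and $\lambda_1=\frac14$. Let $\beta_{n,i}=2^{-i-1}$ for $1\le i\le n$, with $\beta_{n,0}$ determined by (C4). Then $Sol=\{0\}$, $T_n=H$, $\lambda_n\equiv\frac14$ and $E_n=\frac14\|Ax_n-Ay_n\|^2$. The algorithm becomes

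$$x_{n+1}=\delta_nh_0+(1-\delta_n)Gx_n,\qquad Gx=x-\tfrac14A\big(x-\tfrac14Ax\big).$$

*One step.* Let $\|x\|\le1$, and put $a=g(x)/4$, $y=x-aBx$ and $b=b(x)=g(y)/(4\max\{1,\|y\|\})$. Then

$$(Gx)(t)=(1+\mathrm ibt-abt^2)\,x(t).$$

From $\|y-x\|\le a\le\frac1{80}$ we get $3a\le g(y)\le5a$, and so $a/2\le b\le5a/4$. The multiplier has squared modulus $1-bt^2(2a-b-a^2bt^2)\le1$, and it differs from $e^{\mathrm ibt}$ by at most $b^2/2+ab$. Therefore

$$\|Gx\|\le1,\qquad\|Gx-x\|\le2b(x)\le g(x)\le8b(x),\qquad\|Gx-h_{b(x)}x\|\le b(x)g(x). \tag{4.2}$$

Start from $x_0=x_1=h_{40}$, so that all iterates lie in the unit ball. We choose the $\delta_n$ in rounds of two blocks each. A round begins at an index $m$ for which

$$\langle x_m,h_R\rangle\ge\tfrac25\quad\text{for some }R\ge40. \tag{4.3}$$

The first round has $m=1$ and $R=40$. Note that $\frac1R+(2R+4)e^{-R}\le\frac1{20}$ for $R\ge40$.

*First block.* Let $K=\lceil R\rceil$ and $\ell=m+K$, and take $\delta_n=1-4^{-1/K}$ for $m\le n<\ell$. With $\theta_j=4^{-j/K}$, we claim that

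$$\|x_{m+j}-\theta_jx_m-(1-\theta_j)h_0\|\le je^{-R},\qquad0\le j\le K.$$

This is clear for $j=0$. The bound for $j$ gives $\langle x_{m+j},h_R\rangle\ge\frac1{10}-\frac1R-Ke^{-R}\ge\frac1{20}$. By (4.1) and (4.2), $\|Gx_{m+j}-x_{m+j}\|\le e^{-R}$, and the bound for $j+1$ follows. Taking $j=K$, we obtain

$$\langle x_\ell,h_R\rangle\ge\tfrac1{10}-\tfrac1R-(R+1)e^{-R},\qquad\langle x_\ell,h_0\rangle\ge\tfrac12-(R+1)e^{-R}. \tag{4.4}$$

*Second block.* For $n\ge\ell$, put $\omega_n=\sum_{j=\ell}^{n-1}b(x_j)$, and take $\delta_n=2^{-n-1}e^{-R}$ as long as $\omega_n<R+1$. This block ends. Otherwise $\sum_n b(x_n)<\infty$, so by (4.2) the sequence $x_n$ would converge in norm to some $x$. Then $8b(x_n)\ge g(x_n)\to g(x)>0$, contradicting summability.

Let $m'$ be the first index with $\omega_{m'}\ge R+1$; then $\omega_{m'}\le R+2$. We claim that

$$\|x_n-h_{\omega_n}x_\ell\|\le\omega_ne^{-R}+2\sum_{j=\ell}^{n-1}\delta_j\le(R+3)e^{-R},\qquad\ell\le n\le m'. \tag{4.5}$$

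This is clear for $n=\ell$. The bound for $n<m'$, together with (4.4), gives $\langle x_n,h_{R+\omega_n}\rangle\ge\frac1{20}$, so $g(x_n)\le e^{-R}$. By (4.2),

$$\|x_{n+1}-h_{b(x_n)}x_n\|\le2\delta_n+b(x_n)e^{-R},$$

and the bound for $n+1$ follows.

With $R'=\omega_{m'}\ge R+1$, (4.4) and (4.5) give

$$\langle x_{m'},h_{R'}\rangle\ge\tfrac12-(2R+4)e^{-R}\ge\tfrac25 .$$

So (4.3) holds for $m'$ and $R'$, and the next round begins.

In each round $\delta_n\le2/R$, and $R$ increases by at least $1$ from one round to the next. The $\delta_n$ of each first block sum to at least $1-4^{-1}=\frac34$. Thus (C2) holds. But $\|x_m\|\ge\frac25$ at the start of every round, while $Sol=\{0\}$. Hence $\{x_n\}$ does not converge strongly to a point of $Sol$. ∎

## 5 Conclusion

With the corrections of Remark 3.2, the strong convergence theorem of Jolaoso and Aphane follows from one descent lemma and inequality (3.7), applied along a single subsequence. The proof covers bifunctions that are sequentially weakly upper semicontinuous in the first variable. It also covers norm continuous ones if the space is finite dimensional or the bifunction is monotone. For general pseudomonotone bifunctions in infinite dimensions, Example 4.1 shows that norm continuity is not enough.
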